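# ZERO DUALITY GAP AND A QUASI-POLYNOMIAL ALGORITHM FOR FRUSTRATION-FREE FACILITY LOCATION WITH USER PREFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncapacitated facility location problem with user preferences is equivalent to the minimization of a pseudo-Boolean polynomial. We call a polynomial frustration-free if every induced cycle of its incidence graph with at least three monomials contains an even number of monomials with positive coefficients. This class includes the polynomials without positive nonlinear terms, the balanced polynomials and the β-acyclic polynomials. We prove that a set covering reformulation of exponential size has zero duality gap for every frustration-free polynomial. We then use it to minimize all such polynomials exactly in quasi-polynomial time, with no restriction on the degree. Whether polynomial time is possible remains open.

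**Key words.** Bilevel programming, facility location, pseudo-Boolean function, balanced hypergraph, duality gap.

## 1 Introduction

In the Uncapacitated Facility Location Problem with User Preferences (UFLPUP), a company opens facilities and each user then selects the open facility that he likes best. The company pays for both decisions. This bilevel problem is equivalent to the minimization of an arbitrary pseudo-Boolean polynomial [15], and hence to the row selection problem for a pair of matrices [3]. Hansen, Kochetov and Mladenović [17] compared the lower bounds given by several reformulations, and stronger bounds followed [6, 22]. Here we ask when a lower bound can be made exact and used to solve the problem.

Three classical answers are known for polynomials. If no nonlinear coefficient is positive, a minimum cut suffices [20]. If all of them are positive and the monomials form a balanced hypergraph, linear programming suffices [1, 13]. If the hypergraph is β-acyclic, the signs may be arbitrary, and there are both an elimination algorithm [8] and a compact linear program [9].

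The first two cases have a common generalization, the balanced polynomials [5, 7, 18]. In these, monomials of opposite signs share at most one variable. This is a severe restriction for UFLPUP, where a single user already produces nested monomials of both signs. The extensions of the third case, such as [4, 10], impose conditions on the hypergraph and make no use of the signs of the coefficients.

All these cases except the extensions just mentioned share one property: every induced cycle with at least three monomials has an even number of positive monomials. In this paper we assume this property and nothing else. We show that it forces a natural lower bound to be exact, and that it allows minimization in quasi-polynomial time. We know of no earlier exact bound or comparable algorithm for the whole class.

Section 2 defines the problem and the class. Section 3 gives the reformulation and states the main theorems. Section 4 contains the combinatorial lemmas. Section 5 proves that the duality gap is zero, and Section 6 presents the algorithm.

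## 2 Problem formulation

Let $I=\{1,\dots,m\}$ be the facilities and $J$ the users. Facility $i$ has fixed cost $f_i$, and serving user $j$ from it costs $c_{ij}$. Every user ranks the facilities strictly. Let $S_{ij}$ be the set of facilities that $j$ prefers to $i$. Let $\nabla c_{ij}$ be $c_{ij}$ minus the cost of the preceding facility in this ranking, or $c_{ij}$ itself if $i$ comes first. Put $z_i=1$ when $i$ is closed. For a nonempty set of open facilities the total cost is [15, 17]

$$\sum_{i\in I}f_i(1-z_i)+\sum_{j\in J}\sum_{i\in I}\nabla c_{ij}\prod_{k\in S_{ij}}z_k. \tag{1}$$

Collect like monomials and identify each with its set of facilities, called a *term*. Let $\mathcal A$ and $\mathcal B$ be the terms with negative and positive coefficients. Up to a constant, the cost of opening $S\subseteq I$ is

$$R(S)=\sum_{\alpha\in\mathcal A:\ \alpha\cap S\ne\emptyset}a_\alpha+\sum_{\beta\in\mathcal B:\ \beta\cap S=\emptyset}b_\beta,\qquad a,b\ge0. \tag{2}$$

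Every pseudo-Boolean polynomial has this form. We call $H=(I,\mathcal A,\mathcal B)$ a *system*, and allow a set to occur as more than one term. We minimize (2) over all $S$. The condition $S\ne\emptyset$ is recovered by solving $m$ problems, each with an additional positive term $\{i\}$ having a large coefficient.

The *incidence graph* joins each term to its facilities. By a *cycle* we always mean an induced cycle of this graph with at least three terms.

**Definition.** A system is *frustration-free* if every cycle has an even number of positive terms.

This property is preserved when facilities or terms are deleted and when singleton terms are added. In particular, the fixed costs are unrestricted. A system is β-acyclic if it has no cycles. It is balanced in the sense of [5, 7] if the parity condition also holds for cycles with two terms.

**Example 1.** Let the facilities be the arcs of an oriented tree. Take any directed paths as positive terms, and any directed paths whose inner nodes have degree two as negative terms. A cycle of positive terms is even because the arc–path matrix is totally unimodular. A negative term lies on no cycle, since the rest of the cycle would have to pass from one side of it to the other, and some term would then contain it. So the system is frustration-free. It remains so if each facility is replaced by a group and arbitrary negative terms are added inside the groups. In general it is neither balanced nor β-acyclic.

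## 3 Reformulation

A *mixture* $\mu$ assigns nonnegative weights to the subsets of $I$. Its *mass* is the total weight, which need not be 1. The *load* $\mu(X)$ of $X\subseteq I$ is the total weight of the sets that meet $X$. Define

$$R(\mu)=\sum_{\alpha\in\mathcal A}a_\alpha\,\mu(\alpha)+\sum_{\beta\in\mathcal B}b_\beta\max\{0,1-\mu(\beta)\},\qquad LB^*=\min_\mu R(\mu). \tag{3}$$

This is the linear relaxation of a set covering problem. Each chosen set pays for the negative terms that it meets, and each uncovered positive term is penalized. The dual problem is

$$LB^*=\max\sum_{\beta\in\mathcal B}\lambda_\beta \tag{4}$$

$$\text{s.t.}\quad \sum_{\beta\cap S\neq\emptyset}\lambda_\beta\le\sum_{\alpha\cap S\ne\emptyset}a_\alpha,\quad S\subseteq I;\qquad 0\le\lambda_\beta\le b_\beta,\quad\beta\in\mathcal B. \tag{5}$$

Constraints (5) are cost sharing conditions, as in location games [14, 19]. For comparison, the pair-of-matrices bound $LB$ of [17], with a dummy facility added to allow $S=\emptyset$, is

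$$\min\Big\{\sum_\alpha a_\alpha t_\alpha+\sum_\beta b_\beta\Big(1-\sum_{i\in\beta}x_{i\beta}\Big):\ \sum_{i\in\beta}x_{i\beta}\le1,\ \sum_{i\in\alpha\cap\beta}x_{i\beta}\le t_\alpha,\ x,t\ge0\Big\}.$$

**Theorem 3.1** For every system, $LB\le LB^*\le\min_S R(S)$.

**Proof.** A single set of weight 1 is a mixture, which gives the second inequality. For the first, put $t_\alpha=\mu(\alpha)$. For each $\beta$, assign the weight of every set meeting $\beta$ to one of its facilities in $\beta$, and scale down if the total exceeds 1. This defines $x$. □

**Example 2.** Take negative terms $\{1,2\},\{2,3\}$ and positive terms $\{2\},\{1,2,3\}$, all with coefficient 1. There is no cycle and the optimum is 2. Setting both $t_\alpha=1/2$ shows that $LB\le3/2$.

Our main results are the following.

**Theorem 3.2** For every frustration-free system and all $a,b\ge0$, we have $LB^*=\min_S R(S)$.

**Theorem 3.3** Suppose that a system is frustration-free and has rational coefficients. Let $L$ be its total number of facilities and terms. Then a minimizer of (2) can be found in time $L^{O(\log m)}$ plus a polynomial in the input size.

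**Corollary 3.1** UFLPUP is solvable in quasi-polynomial time whenever the polynomial (1) is frustration-free.

Some hypothesis is needed in Theorem 3.2. With positive terms $\{1,2\},\{2,3\},\{1,3\}$, three negative singletons and unit coefficients, $LB^*\le3/2$ while the optimum is 2.

We use two classical facts about a hypergraph in which every cycle has an even number of edges.

* **(B1)** Its set covering polyhedron is integral [1, 13].
* **(B2)** Its vertices can be two-coloured so that no edge with at least two vertices is monochromatic [2].

## 4 Paths and blocks

From now on all systems are frustration-free. Paths are taken in the incidence graph. A path or cycle is *negative* if it has no positive term, and *odd* if it has an odd number of positive terms.

An *ear* of $X\subseteq I$ is an induced path with at least two terms whose ends are facilities of $X$ and whose other facilities lie outside $X$. We call $X$ *even* if it has no odd ear, and *convex* if it has no negative ear. The latter is induced-path convexity [11] for the negative terms. An induced negative path between two facilities of a convex set has all its facilities in that set, so intersections of convex sets are convex.

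An ear of a term forms a cycle with that term. Hence every ear of a positive term is odd. In particular, **positive terms are convex, and negative terms are even**.

The *trace* of a term $e$ on $X$ is $e\cap X$. A *top* of a family of terms is a member whose trace contains all the other traces.

**Lemma 4.1** Let a nonempty family $\mathcal W$ of terms be connected through a set $D$ of facilities disjoint from $X$. Then $\mathcal W$ has a top on $X$, or $X$ has an ear with terms in $\mathcal W$ and inner facilities in $D$. In particular, there is a top if the terms are negative and $X$ is convex.

**Proof.** Suppose that there is no such ear, and use induction on $|\mathcal W|$. Choose distinct $e,f$ such that $\mathcal W-e$ and $\mathcal W-f$ are connected. Let $g$ and $h$ be their respective tops. If $g\ne f$ then $h$ is a top of $\mathcal W$, and if $h\ne e$ then $g$ is. Otherwise all remaining traces lie in both $e$ and $f$. If the traces of $e$ and $f$ were incomparable, a shortest path from $e$ to $f$ would extend to an ear. □

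Let $P$ be an induced path between facilities $u$ and $v$. Removing its positive terms leaves negative subpaths, called *segments*. A segment may be a single facility. A negative path $Q$ from $u$ to $v$ *touches* a segment if they intersect or are adjacent. Let $\widehat Q$ consist of the facilities of $Q$ and of the segments that it touches.

The next proof uses the inclusion–exclusion argument familiar from the Roussel–Rubio lemma [21].

**Lemma 4.2** Let $\mathcal Q$ be a nonempty family of negative paths from $u$ to $v$. The number of positive terms of $P$ has the same parity as the number of those which meet $\widehat Q$ for every $Q\in\mathcal Q$.

**Proof.** For nonempty $\mathcal Q'\subseteq\mathcal Q$, let $Z$ be the union of its paths and the segments that they touch. It is connected, and no other segment is adjacent to it. Mark the positive terms of $P$ adjacent to $Z$. The first and last positive terms are marked.

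If two consecutive marked terms have positive terms between them, a shortest connection through $Z$ closes this part of $P$ into a cycle. So the number of unmarked positive terms is even.

Now add the numbers of marked terms over all nonempty $\mathcal Q'$. There is an odd number of such subfamilies. A term that misses exactly $r$ of the sets $\widehat Q$ is marked $2^{|\mathcal Q|}-2^r$ times, which is odd exactly when $r=0$. □

A *block* is an inclusion-minimal convex set that contains all the facilities of some negative cycle.

**Lemma 4.3** Let $Y$ be a block and let $T\subsetneq Y$ be convex. Let $\mathcal K$ be a family of negative terms whose traces on $Y$ contain $T$ and are pairwise nested. Let $\mathcal W$ consist of the other negative terms that meet $Y\setminus T$. Then $\mathcal W$ connects $Y\setminus T$ and covers $T$.

**Proof.** Take a negative cycle in $Y$. By minimality it has a facility $x\notin T$. Its two terms at $x$ have incomparable traces, so one belongs to $\mathcal W$. Let $C$ be the component of $x$ in $Y\setminus T$ under $\mathcal W$. The terms of $\mathcal W$ that meet $C$ have a top $h$ on $T$. Put $X=C\cup(h\cap T)$.

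Suppose that $X$ has a negative ear. Its facilities lie in $Y$. If one end is in $C$, the adjacent term belongs to $\mathcal K$ and contains $T$. Thus the other end is also in $C$, and its adjacent term also belongs to $\mathcal K$. These terms have nested traces, so the ear is not induced. If both ends are in $h\cap T$, the ear lies in $T$ and forms a negative cycle with $h$. This contradicts minimality.

So $X$ is convex. It contains two facilities of the chosen cycle, and therefore all of them. Hence $X=Y$. □

**Lemma 4.4** Every block is even.

**Proof.** Let $P$ be an ear of a block $Y$, with ends $u,v$. Delete the facilities that are in neither $Y$ nor $P$. Let $\mathcal Q$ consist of all negative paths from $u$ to $v$ with facilities in $Y$. It is nonempty by Lemma 4.3 with $T=\emptyset$. Call a segment *common* if every $Q\in\mathcal Q$ touches it. The first and last segments are common. By Lemma 4.2, it suffices to prove the following:

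*A positive term $\beta$ of $P$ meets every $\widehat Q$ if and only if exactly one of its two adjacent segments is common.*

Let $p,q$ be the neighbours of $\beta$ on $P$, and put $T=\beta\cap Y$. Then $T\ne Y$ is convex and $\beta=T\cup\{p,q\}$. The negative terms containing $\beta$ share a facility outside $Y$, so their traces on $Y$ are nested. None lies on $P$.

Among the other negative terms, let $\mathcal W^+$ be those connected to $Y\setminus T$ through facilities outside $\beta$. By Lemma 4.3 this family is connected and covers $T$. Its top on $\beta$ does not contain all of $\beta$. So we may assume that no member of $\mathcal W^+$ contains $q$. In particular, $q\notin Y$.

Call $Q$ *remote* if it has no term containing $\beta$ and no inner facility in $T$. Remote paths exist by Lemma 4.3, and their terms lie in $\mathcal W^+$. If such a path touched the segment of $q$, some term of $\mathcal W^+$ would contain $q$. So that segment is not common.

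It remains to show that the segment of $p$ is common whenever $\beta$ meets every $\widehat Q$. The converse is immediate, and so is the case $p\in Y$. Assume $p\notin Y$. A remote path must then touch the segment of $p$, because $\widehat Q$ contains no other facility of $\beta$. A path with a term containing $\beta$ touches it too.

Finally, apply Lemma 4.3 with $\mathcal K$ equal to the negative terms containing $T\cup\{p\}$. The top of the resulting family $\mathcal W$ on $\beta$ contains $T$, so no member of $\mathcal W$ contains $p$. Some remote path uses only terms of $\mathcal W$, and it touches the segment of $p$. Thus $\mathcal W$ and the terms of this segment are connected through facilities outside $\beta$. Their top contains $T\cup\{p\}$, so it belongs to the segment. Every path with a facility in $T$ therefore touches the segment as well. □

**Lemma 4.5** Let $Y$ be even. Consider an odd induced path that starts and ends with a term and has no facility in $Y$. Let its terms be $e_0,\dots,e_k$, where $k\ge2$, and put $T_i=e_i\cap Y$. Then some $T_i$ with $0<i<k$ contains $T_0$ or $T_k$.

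**Proof.** Suppose not. Consecutive terms of opposite signs have nested traces, since otherwise they give an odd ear. Make a list containing the smaller trace of each such pair, and the trace of each positive term among $e_1,\dots,e_{k-1}$. No listed set contains $T_0$ or $T_k$.

Let $A\subseteq Y$ meet both $T_0$ and $T_k$. Cut the path at the terms meeting $A$, putting each cutting term in both adjacent pieces. A piece with at least three terms extends through $A$ to an ear or a cycle, so it has an even number of positive terms. Adding the parities of the pieces shows that $A$ meets an odd number of listed sets.

For $A=Y$, this says that the number of nonempty listed sets is odd. Let $B$ be minimal among the nonempty sets listed an odd number of times. Then $A=Y\setminus B$ meets $T_0$ and $T_k$, but meets an even number of listed sets. This is a contradiction. □

## 5 Duality gap

We now prove Theorem 3.2. The idea is to replace a convex even set by a chain of artificial facilities, solve the simpler system, and transfer the solution back.

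A mixture $\nu$ is *no worse* than $\mu$ if its loads are no larger on negative terms and no smaller on positive terms. The *clusters* of a set $S$ are its components under the negative terms. Replacing a set by its clusters, each with the same weight, gives a mixture that is no worse.

Suppose that a system has no gap for any $a,b\ge0$. By the minimax theorem and scaling, for every $\mu$ and $\gamma\ge0$ there is then a mixture $\nu$ of mass $\gamma$ with

$$\nu(\alpha)\le\mu(\alpha),\qquad \nu(\beta)\ge\min\{\gamma,\mu(\beta)\}. \tag{6}$$

We call this *compression to mass $\gamma$*.

Associate three numbers with a system:

* $n_1$, the number of negative terms with at least two facilities;
* $n_2$, the number of sets of terms that form a negative cycle;
* $n_3$, the number of positive terms.

Let $H$ be a counterexample with lexicographically smallest $(n_1,n_2,n_3)$. Compression is available in every smaller system. By first deleting unused facilities, we can ensure that it introduces no new ones.

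If $n_1=0$, then (3) is at least the value of the ordinary covering relaxation, because $\mu(\beta)\le\sum_{i\in\beta}\mu(\{i\})$. That relaxation is exact by (B1), with a private vertex for each penalty. Hence $n_1>0$.

### Step 1. Optimal mixtures

Add all singletons as negative terms. The vectors with coordinates $\mu(\alpha)$ and $\max\{0,1-\mu(\beta)\}$, together with all larger vectors, form a polyhedron. Perturb the coefficients so that they are positive, the optimum over this polyhedron is unique, and the gap persists. Every optimal mixture then satisfies

$$\mu(\alpha)<1\quad(|\alpha|\ge2),\qquad\mu(\beta)\le1. \tag{7}$$

Indeed, if $\mu(\alpha)\ge1$ and $|\alpha|\ge2$, ignore $\alpha$ and compress to mass 1. The result is optimal. But the cost of a mixture of mass 1 is an average of values $R(S)$, contradicting the gap.

If $\mu(\beta)>1$, convexity of (3) shows that $\mu$ is also optimal without $\beta$. That smaller system has an optimal single set $S$. For small $\varepsilon>0$, take $(1-\varepsilon)\mu$ and add $S$ with weight $\varepsilon$. This mixture is optimal for $H$. Uniqueness of the singleton loads implies that $S$ contains every facility used by $\mu$. Thus $S$ meets $\beta$ and $R(S)=LB^*$, again a contradiction.

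By (7) and uniqueness, all optimal mixtures have the same load on every term.

### Step 2. The chain system

If $H$ has a negative cycle, let $Y$ be a block. Otherwise let $Y$ be a negative term with at least two facilities. In both cases $Y$ is convex and even. Call the facilities outside $Y$, and the terms containing one of them, *outer*. The others are *inner*. Write $T(e)=e\cap Y$.

Fix an optimal $\mu$ and put $\ell(e)=\mu(T(e))$. Let $0=\theta_0<\theta_1<\dots<\theta_r=\tau$ be zero and the distinct positive values of $\ell$.

Define a system $H'$ by replacing $Y$ with $Y'=\{y_1,\dots,y_r\}$. Keep the outer terms, and put $y_s$ in $e$ exactly when $\theta_s\le\ell(e)$. The only inner terms of $H'$ are the negative singletons $\{y_s\}$ and the positive term $Y'$.

**Lemma 5.1** The system $H'$ is frustration-free and smaller than $H$.

**Proof.** The facilities $y_s$ have nested neighbourhoods, so a cycle contains at most one of them. Consider a cycle through $y_s$. Its remaining part is a path $e_0,\dots,e_k$ through outer facilities, with

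$$\ell(e_0),\ell(e_k)\ge\theta_s>\ell(e_i)\qquad(0<i<k).$$

No intermediate trace contains an end trace. By Lemma 4.5 the cycle is not odd.

Clearly $n_1$ does not increase, and it decreases if $Y$ was chosen as a negative term. Suppose that $Y$ is a block and the cycle above is negative. Apply Lemma 4.1 to the path and its subpaths. The intermediate terms have a top trace $T$, properly contained in both end traces, and the end traces are nested. A facility in both end traces but outside $T$ gives a cycle of $H$ with the same terms.

Thus no new set of terms forms a negative cycle. Moreover, the terms of every negative cycle of $H'$ have a top on $Y$, whereas those of a negative cycle inside $Y$ do not. So $n_2$ decreases. □

### Step 3. Transfer of mixtures

**Lemma 5.2** Let $(H_1,H_2)$ be $(H,H')$ or $(H',H)$, with inner facility sets $Y_1,Y_2$. Let $\varphi$ be a mixture for $H_1$ and $\psi$ a mixture of subsets of $Y_2$. Suppose that $\varphi(e\cap Y_1)=\psi(e)=\ell(e)$ for all outer terms $e$. Then some mixture for $H_2$ is no worse than $\varphi$ on outer terms and no worse than $\psi$ on inner terms.

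**Proof.** In this proof, families of terms are connected through outer facilities, and tops are taken on $Y$. Inclusion of traces on $Y$ implies inclusion of traces on $Y'$. We need two facts about a positive term $e$.

(i) *If $e$ shares an outer facility with a connected negative family with top $g$, then $T(e)$ and $T(g)$ are nested.* Otherwise take a shortest path through the family from $e$ to $Y\setminus e$, and prepend a facility of $T(e)\setminus T(g)$. This is an odd ear.

(ii) *If $e$ shares outer facilities with two connected negative families having no outer facility in common, then $T(e)$ contains one of their top traces.* Otherwise, in each family take a shortest path from $e$ to a term meeting $Y\setminus e$. Their union extends to an ear or a cycle with exactly one positive term.

We prove a more general claim by induction on $|\mathcal W|$. Let $\mathcal W$ and $\mathcal D$ be disjoint families of outer negative terms, where the terms in $\mathcal D$ are to be ignored. Assume the following:

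* $\varphi(e\cap Y_1)=\ell(e)$ for all outer $e$;
* the outer facilities used by $\varphi$ lie in no negative term outside $\mathcal W\cup\mathcal D$;
* $\psi$ is a mixture for $H_2$ that uses no outer facility of a term in $\mathcal W$, and $\psi(e)\le\ell(e)$ for $e\in\mathcal W$.

Put $d(e)=\varphi(e)-\ell(e)$ for outer terms and $d(e)=0$ for inner terms. The claim is that some mixture $\psi'$ for $H_2$, using only facilities used by $\psi$ and outer facilities used by $\varphi$, satisfies

$$\psi'(e)\le\ell(e)+d(e)\qquad(e\in\mathcal W), \tag{8}$$

$$\psi'(e)\ge\min\{\psi(e),\ell(e)\}+d(e)\qquad(e\text{ positive},\ d(e)>0), \tag{9}$$

and is no worse than $\psi$ on all other terms outside $\mathcal D$. The lemma follows by taking all outer negative terms as $\mathcal W$ and $\mathcal D=\emptyset$.

*Special case.* Suppose that $\mathcal W$ is connected with top $g$. Suppose also that the outer facilities used by $\varphi$ lie in terms of $\mathcal W$ and occur only in sets meeting $g\cap Y_1$. If $\ell(g)=0$, take $\psi'=\psi$.

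Otherwise write $\psi=\psi_1+\psi_2$, where $\psi_1$ consists of the sets meeting $g$. Its mass is at most $\ell(g)$, and $\psi_2$ meets no term of $\mathcal W$. Apply the claim to $\mathcal W-g$, $\mathcal D+g$ and $\psi_1$. Compress the result to mass $\ell(g)$, ignoring $\mathcal D+g$, and add $\psi_2$. Compression is allowed because deleting $g$ makes $n_1$ smaller than in $H$.

Inequalities (8) hold. If $e$ is positive and $d(e)>0$, then $T(e)\not\supseteq T(g)$. So $T(e)\subseteq T(g)$ by (i), and $\ell(e)+d(e)=\varphi(e)\le\ell(g)$. Thus compression preserves (9) for $\psi_1$, and adding $\psi_2$ gives (9) for $\psi$. The other requirements survive because $\psi_1(e)\le\ell(g)$.

*General case.* Let $\mathcal W_i$ be the components of $\mathcal W$, with tops $g_i$. Obtain $\varphi_i$ from $\varphi$ by deleting all outer facilities, except that facilities of terms in $\mathcal W_i$ are retained in sets meeting $g_i\cap Y_1$. Define $d_i$ from $\varphi_i$. Apply the special case to the components one after another.

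Now add the mixture $\rho$ obtained by taking from each set of $\varphi$ the outer facilities retained in no $\varphi_i$. For $e\in\mathcal W_i$ we have $d(e)=d_i(e)+\rho(e)$, which gives (8). For positive $e$ we have $d(e)\le\sum_i d_i(e)+\rho(e)$, and at most one $d_i(e)$ is positive by (ii). This gives (9). Finally, $\rho$ meets no negative term outside $\mathcal W\cup\mathcal D$. □

Transfer $\mu$ to $H'$, taking for $\psi$ the singletons $\{y_s\}$ with weights $\theta_s-\theta_{s-1}$. We will see in Step 4 that $\tau\le1$. Compress the result to mass 1, and from now on denote it by $\varphi$. It is no worse than $\mu$ on outer terms, and

$$\varphi(\{y_s\})\le\theta_s-\theta_{s-1},\qquad\varphi(Y')\ge\tau.$$

These must be equalities, and no set of $\varphi$ contains two facilities of $Y'$. Hence $\varphi(e\cap Y')=\ell(e)$. We can therefore transfer back to $H$, taking for $\psi$ the sets of $\mu$ intersected with $Y$.

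### Step 4. The case $\tau<1$

Every trace $T(e)$ lies in a negative term with at least two facilities, unless $Y$ is a block and $e$ is a positive term containing $Y$. This needs proof only for singletons and proper traces of positive terms on a block. Such sets are convex, so the assertion follows from Lemmas 4.3 and 4.1. By (7), either $\tau<1$, or $Y$ is a block contained in a positive term and $\tau=\mu(Y)=1$.

Suppose that $\tau<1$. Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ consists of the sets avoiding $Y'$. The masses are $1-\tau$ and $\tau$. Transfer $\varphi_1$ back to a mixture $\chi$ for $H$. For all terms of $H$,

$$\varphi_0(\alpha)+\chi(\alpha)\le\mu(\alpha),\qquad \varphi_0(\beta)+\min\{\tau,\chi(\beta)\}\ge\mu(\beta).$$

Consequently

$$LB^*\ge(1-\tau)\,R\big(\varphi_0/(1-\tau)\big)+\tau\,R(\chi/\tau),$$

where the last summand is absent if $\tau=0$. So $\varphi_0/(1-\tau)$ is an optimal mixture of mass 1, a contradiction.

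### Step 5. The case $\tau=1$

Since $\mu$ was arbitrary, every optimal mixture now has load 1 on $Y$. Call a term *spanning* if it contains $Y$. By (7), spanning terms are positive. Fix one of them, $\beta$.

The *sides* are the components of $I\setminus\beta$ under the nonspanning terms. The terms of a side $D$ are the nonspanning terms meeting it. Their facilities in $\beta$ are the *contacts* of $D$. An ear of $Y$ through $D$ would be an ear of $\beta$, and hence odd. So the terms of $D$ have a top trace $T(D)$ on $Y$.

For $x\in\beta\setminus Y$, let $C(x)$ be its cluster in $\beta\setminus Y$. Let $T(x)$ be the top trace on $Y$ of the negative terms meeting $C(x)$.

**Claim 1.** Among $T(D)$ and the sets $T(x)$, for contacts $x\notin Y$ of $D$, one contains all the others.

Otherwise, either $T(D)$ is incomparable with some $T(x)$, or two incomparable sets $T(x),T(x')$ both contain $T(D)$. Choose $u$ and $v$ in the two differences of this pair. From each of $u,v$ that is not already a contact, follow a shortest negative path through the corresponding cluster to a contact. The terms of these paths do not meet $D$.

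Join the two resulting contacts by a shortest path through $D$. This path is an ear of $\beta$ or has a single term. In the second case the term is positive, by the choice of $u,v$. So the connection is odd, and altogether we obtain an odd ear of $Y$. This proves the claim.

For each inclusion-maximal trace of a nonspanning term, choose one negative term $g$ with this trace and at least two facilities. Such a term exists by Step 4. Assign each side to a chosen $g$ whose trace contains the sets in Claim 1. Let $D_g$ be the union of these sides, and let $\mathcal E_g$ consist of their terms together with $g$.

By maximality of $T(g)$, we have $g\setminus\beta\subseteq D_g$, and $T(x)=T(g)$ for $x\in(g\cap\beta)\setminus Y$. In particular, every term of $\mathcal E_g$ lies in $D_g\cup\beta$.

**Claim 2.** Let $S$ be a set of $\varphi$ or of an optimal mixture. If $S$ contains no inner facility of $g$, then $S\setminus D_g$ meets no term of $\mathcal E_g$.

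Otherwise $S$ contains an outer facility $x\in\beta$ with $T(x)\subseteq T(g)$. By convexity of $\beta$, a shortest negative path in $S$ from $x$ to an inner facility would stay in $\beta$, and would therefore end in $g$. So the cluster of $x$ in $S$ contains no inner facility. Splitting it off raises the load of $\beta$ above 1. After transferring back if necessary, we obtain an optimal mixture violating (7). This proves the claim.

For each chosen $g$, cut off $S\cap D_g$ from every set $S$ of $\varphi$ that avoids $g\cap Y'$. These pieces form a mixture $\sigma_g$ of mass $1-\ell(g)$. By Claim 2, cutting changes no total load of a nonspanning term. What remains of $\varphi$ has load at most $\ell(g)$ on each term of $\mathcal E_g$, with equality on $g$.

Transfer this remainder back to $H$ and add all the $\sigma_g$. The result is no worse than $\mu$, so it is optimal. By uniqueness of the loads,

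$$\mu(e)-\sigma_g(e)\le\ell(g)\quad(e\in\mathcal E_g),\qquad\mu(g)-\sigma_g(g)=\ell(g). \tag{10}$$

Split the transferred sets into clusters. A cluster avoiding $\beta$ lies in one side. We thus have an optimal mixture of the form

$$\nu+\sum_g(\rho_g+\sigma_g), \tag{11}$$

where $\rho_g$ consists of subsets of $D_g$, and $\nu$ has mass 1. All sets of $\nu$ meet $\beta$. They also meet $Y$, because both loads are 1.

We remove the summands in (11) one at a time, keeping these properties. Fix a remaining $g$. By (10), we can write $\nu=\nu_1+\nu_2$, where $\nu_1$ has mass $\ell(g)$ and includes all sets meeting $g$. Perform three operations.

1. Cut off the parts in $D_g$ from the sets of $\nu_2$ and add them to $\rho_g$. By Claim 2, the loads of nonspanning terms do not change, and $\nu_2$ now meets no term of $\mathcal E_g$.
2. Compress $\nu_1+\rho_g$ to mass $\ell(g)$, ignoring $g$. By (10), the load of $g$ does not increase. Every nonspanning positive term had load at most $\ell(g)$ in this part, so it loses nothing. Every spanning term retains load $\ell(g)$.
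3. Pair the sets of $\nu_2$ with those of $\sigma_g$, splitting weights as needed, and take unions. Both mixtures have mass $1-\ell(g)$, and no nonspanning term meets both.

The result is again an optimal mixture of the form (11), without the summand for $g$. Eventually only $\nu$ remains. It is optimal and has mass 1, a final contradiction. Theorem 3.2 is proved. □

## 6 Minimization of frustration-free polynomials

In this section *components* are taken under the negative terms.

**Lemma 6.1** Minimization of (2) reduces in polynomial time to polynomially many minimizations on single components, with the same terms and different nonnegative coefficients.

**Proof.** By Theorem 3.2, the optimal value is given by (4)–(5). The constraint for $S$ follows by adding the constraints for its intersections with the components. Within one component, separation is the minimization of (2) with $b$ replaced by $\lambda$. The ellipsoid method [16] therefore finds the optimal value. To obtain a minimizer, fix facilities one at a time using singleton terms with large coefficients. □

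Fix $m\ge2$ and consider a system with at most $m$ facilities. A set is *large* if it has more than $m/2$ facilities. Let $G_x$ be the large component that remains after deleting all terms containing $x$, if there is one. Then $x\notin G_x$, and

$$x\notin G_y\ \Longrightarrow\ G_y\subseteq G_x. \tag{12}$$

In the next two lemmas assume that every $G_x$ exists. Call a term *central* if it meets all of them. Singletons are not central.

**Lemma 6.2** If $|G_w|$ is smallest, then $w$ belongs to every central positive term.

**Proof.** Suppose that a central positive term $\beta$ avoids $w$. Consider the negative paths from $w$ to $\beta$ whose other facilities lie in $G_w$ and whose only facility in $\beta$ is the last. By Lemma 4.1, their top traces on $\beta$ are nested. So there is $y\in\beta\cap G_w$ such that each of these paths has a term containing $y$.

We claim that $G_y\cap G_w$ meets $\beta$. The two large sets share a facility. If it is outside $\beta$, take a path from it to $\beta$ in each component. The top of the two paths contains both their ends in $\beta$ and is contained in one of the components. So one of these ends belongs to both.

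If $G_y\not\subseteq G_w$, follow a path in $G_y$ from $\beta\cap G_w$ to its first term not contained in $G_w$. That term contains $w$. We obtain one of the paths considered above with no term containing $y$, which is impossible. Thus $G_y\subseteq G_w\setminus\{y\}$, contradicting the choice of $w$. □

Let $\mathcal C$ be the family of central negative terms, and let $R_0$ be (2) without these terms. For $X\subseteq\mathcal C$ put

$$h(X)=\sum_{\alpha\in X}a_\alpha+\min\{R_0(S):\ S\text{ meets no term of }\mathcal C\setminus X\}.$$

Clearly $\min h=\min R$.

**Lemma 6.3** If no positive term is central, then deleting $\mathcal C$ leaves no large component, and $h$ is submodular.

**Proof.** Suppose that a set $M$ misses $G_x$ and meets a noncentral negative term $e$. We show that $M\cup e$ misses some $G_y$. If $e$ misses $G_x$, take $y=x$. Otherwise $x\in e$. Choose $G_y$ disjoint from $e$ and apply (12). Repeating this argument proves the first assertion.

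Next, *an induced path between two central terms, with no other central term, is not odd*. Add a private facility to each end term, so that Lemma 4.2 applies. For each positive term $\beta$ of the path, the preceding argument gives a set $G_x$ missing $\beta$ and the noncentral terms of its two adjacent segments. Join the ends by a negative path $Q_\beta$ through $G_x$.

Unless $\beta$ is the first or last positive term, it misses $\widehat Q_\beta$. By Lemma 4.2, an odd path must therefore have exactly one positive term. But then a shortest connection through its $G_x$ closes an odd cycle.

Now let $S_1,S_2$ attain $h(X_1),h(X_2)$. Restrict the system to $S_1\triangle S_2$. Keep the positive terms and the noncentral negative terms that meet exactly one of $S_1,S_2$. Add one negative term $U$, the union of the terms in $X_1\triangle X_2$.

An ear of $U$ forms a cycle with one central term or extends to an induced path between two. So the new system is frustration-free. The assertion about paths also shows that no positive term meets both $U\cap S_1$ and $U\cap S_2$. By convexity, a positive term meeting both $S_1\setminus S_2$ and $S_2\setminus S_1$ must therefore meet two components of the new system.

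Contract each component to a vertex. A cycle of the resulting positive hypergraph lifts to a cycle with the same positive terms, using shortest paths inside the components. So (B2) applies. Add $S_1\cap S_2$ to both colour classes, obtaining sets $S'$ and $S''$ with $U\subseteq S'$.

These sets are feasible for $X_1\cup X_2$ and $X_1\cap X_2$, respectively. Together they meet each positive term at least as often as $S_1,S_2$ do, and each noncentral negative term at most as often. Hence

$$h(X_1\cup X_2)+h(X_1\cap X_2)\le h(X_1)+h(X_2).\qquad\square$$

**Proof of Theorem 3.3.** We reduce an instance with $m$ facilities to polynomially many instances with at most $m/2$ facilities.

(a) If there is no large component, use Lemma 6.1.

(b) Suppose that all $G_x$ exist and no positive term is central. Minimize the submodular function $h$ with polynomially many evaluations [16]. By Lemma 6.3, each evaluation is an instance of (a).

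(c) In general, choose a facility $w$ for which $G_w$ does not exist. If there is none, choose $w$ with $|G_w|$ smallest. Solve the problem with $w$ open as follows. In the first case, delete $w$ and its terms and use (a). In the second, delete the central positive terms, which all contain $w$, force $w$ open by a singleton term, and use (b). Then close $w$, delete it, and repeat with the same threshold $m/2$. After $m$ rounds, return the best solution found, including the empty set.

It remains to control the size of the numbers. Frank and Tardos [12] replace a rational vector of dimension $L$, in polynomial time, by an integer vector of encoding length $L^{O(1)}$ that has the same sign of inner product with every $\{0,\pm1\}$-vector. This preserves the signs of the coefficients and the minimizers of (2).

Apply this replacement at the start of every recursive call, after merging repeated singleton terms. Each call then makes $L^{O(1)}$ further calls, and the depth is at most $\log_2m+1$. This gives the stated running time. □

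The algorithm assumes that its input is frustration-free, and we have not considered how to test this property. The main question for further research is whether the bound $LB^*$, and hence the optimum, can be computed in polynomial time for all frustration-free systems.

## References

[1] Berge C.: Balanced matrices. *Mathematical Programming* 2 (1972), 19–31.

[2] Berge C.: Hypergraphs: Combinatorics of Finite Sets, North-Holland, 1989.

[3] Beresnev V. L.: Algorithms for minimization of polynomials in Boolean variables. *Problemy Kibernetiki* 36 (1979), 225–246 (in Russian).

[4] Boros E.: A dynamic programming algorithm for binary polynomial optimization. arXiv:2607.08908, 2026.

[5] Buchheim C., Crama Y., Rodríguez-Heck E.: Berge-acyclic multilinear 0–1 optimization problems. *European Journal of Operational Research* 273 (2019), 102–107.

[6] Cánovas L., García S., Labbé M., Marín A.: A strengthened formulation for the simple plant location problem with order. *Operations Research Letters* 35 (2007), 141–150.

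[7] Crama Y.: Concave extensions for nonlinear 0–1 maximization problems. *Mathematical Programming* 61 (1993), 53–60.

[8] Del Pia A., Di Gregorio S.: On the complexity of binary polynomial optimization over acyclic hypergraphs. *Algorithmica* 85 (2023), 2189–2213.

[9] Del Pia A., Khajavirad A.: A polynomial-size extended formulation for the multilinear polytope of beta-acyclic hypergraphs. *Mathematical Programming* 207 (2024), 269–301.

[10] Del Pia A., Khajavirad A.: Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization. arXiv:2410.23045, 2024.

[11] Farber M., Jamison R. E.: Convexity in graphs and hypergraphs. *SIAM Journal on Algebraic and Discrete Methods* 7 (1986), 433–444.

[12] Frank A., Tardos É.: An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7 (1987), 49–65.

[13] Fulkerson D. R., Hoffman A. J., Oppenheim R.: On balanced matrices. *Mathematical Programming Study* 1 (1974), 120–132.

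[14] Goemans M. X., Skutella M.: Cooperative facility location games. *Journal of Algorithms* 50 (2004), 194–214.

[15] Gorbachevskaya L. E.: Polynomially solvable and NP-hard bilevel standardization problems, Ph.D. Thesis, Sobolev Institute of Mathematics, Novosibirsk, 1998 (in Russian).

[16] Grötschel M., Lovász L., Schrijver A.: Geometric Algorithms and Combinatorial Optimization, Springer-Verlag, 1988.

[17] Hansen P., Kochetov Yu., Mladenović N.: Lower bounds for the uncapacitated facility location problem with user preferences. *Les Cahiers du GERAD* G-2004-24, 2004.

[18] Hansen P., Simeone B.: Unimodular functions. *Discrete Applied Mathematics* 14 (1986), 269–281.

[19] Kolen A.: Solving covering problems and the uncapacitated plant location problem on trees. *European Journal of Operational Research* 12 (1983), 266–278.

[20] Rhys J. M. W.: A selection problem of shared fixed costs and network flows. *Management Science* 17 (1970), 200–207.

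[21] Roussel F., Rubio P.: About skew partitions in minimal imperfect graphs. *Journal of Combinatorial Theory, Series B* 83 (2001), 171–190.

[22] Vasil'ev I. L., Klimentova K. B., Kochetov Yu. A.: New lower bounds for the facility location problem with clients' preferences. *Computational Mathematics and Mathematical Physics* 49 (2009), 1010–1020.
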